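# The evaluation complexity of global order-value optimization with convex components

Claude

*Autonomous unpublished manuscript*

**Abstract**

The order-value optimization problem asks for a minimizer of the largest of $m$ functions after the $o$ largest have been discarded. This paper studies how many evaluations are needed to solve it globally with accuracy $\epsilon$. The functions are convex with bounded gradients, the feasible set is convex and bounded, and neither $m$ nor the dimension is restricted. For fixed $o$, the worst-case number of evaluations is $\Theta(\epsilon^{-(o+1/2)})$ if the gradients are Lipschitz continuous and $\Theta(\epsilon^{-(o+2)})$ otherwise. For arbitrary $o$, and for methods allowed to discard any number $\bar o\ge o$ of functions, the logarithm of the complexity is determined up to a universal constant factor. The upper bounds are attained by explicit first-order methods. The lower bounds hold on Euclidean balls for all deterministic and randomized methods that evaluate functions and gradients at feasible points.

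**Keywords:** Order-value optimization, global optimization, outliers, complexity, lower bounds.

**Mathematics Subject Classification:** 90C26, 90C60, 65K05, 68Q25.

## 1 Introduction

Given functions $f_1,\dots,f_m$ and an integer $0\le o<m$, let $f^{(o)}(x)$ be the largest of the values $f_i(x)$ that remain after the $o$ largest are removed. This is the order-value function of order $p=m-o$ [2, 11]. If $f_i$ is the error of a model at the $i$th observation, minimizing $f^{(o)}$ fits the model while ignoring $o$ outliers. If $f_i$ is the loss in the $i$th scenario, $f^{(o)}$ is a value-at-risk.

A descent method for this problem was given in [2], and a global strategy based on multistart and tunneling in [3]. Strong NP-hardness over polytopes was shown in [10]. In [1], Álvarez and Birgin proved that a regularized first-order method reaches an approximate necessary optimality condition in $O(\delta^{-2}\epsilon^{-2})$ iterations, where $\delta$ is an activity tolerance. They also proposed to detect the number of outliers from a sudden drop of the optimal value $f_o^*=\min f^{(o)}$ as $o$ increases. That proposal concerns global optimal values, which stationarity does not control even when every $f_i$ is convex. Non-global solutions do appear in the experiments of [1].

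This paper determines the cost of the global problem for convex $f_i$, a case that includes linear regression and portfolio selection. The goal is a feasible $x$ with $f^{(\bar o)}(x)\le f_o^*+\epsilon$. The choice $\bar o=o$ is global minimization, and $\bar o>o$ permits extra discards. As in [1], cost is measured in evaluations. Assume that the gradients are bounded by one and that the feasible set is a compact convex subset of the unit ball. We take the worst case over $m$, the dimension, and the feasible set, and prove the following for small $\epsilon$.

* For fixed $o\le\bar o$, the complexity is $\Theta(\epsilon^{-(o+1/2)})$ with Lipschitz gradients and $\Theta(\epsilon^{-(o+2)})$ without them (Theorems 3.1 and 4.1). Thus each outlier multiplies the cost by $1/\epsilon$, and no fixed number of extra discards helps.
* For all $1\le o\le\bar o$, the logarithm of the complexity lies between two universal multiples of $H+\log(1/\epsilon)$ (Theorems 3.2 and 4.2), where
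$$H=\min\{o,d\}\,\log\Big(2+\frac do+\frac{o}{d+\bar o-o}\Big),\qquad d=\frac1{(\alpha\epsilon)^2},\qquad\alpha=\frac{\bar o}{o}.\tag{1}$$
* Consequently, for integer $\alpha\ge2$, a cost polynomial in $1/\epsilon$ uniformly in $o$ is possible if and only if $\alpha$ is at least of order $1/(\epsilon\sqrt{\log(1/\epsilon)})$ (Corollary 4.1).

The lower bounds also apply to distinguishing $f_o^*\le0$ from $f_{\bar o}^*>\epsilon$, that is, to locating the drop.

For $o=0$, the rates are classical [13, 14]. In [12], problems with few violated constraints were solved by branching on optimal bases, at a cost that depends on the dimension. Dimension-free bounds obtained by guessing inliers go back at least to [4]. For fixed $o$, that technique gives $O(\epsilon^{-(2o+2)})$; see Lemma 3.3.

The closest results on extra discards concern learning halfspaces with margin $\epsilon$, which corresponds to affine $f_i$. In [5], time exponential in $d$ was obtained for a predictor that need not be a halfspace. In [7], halfspaces were computed with additional logarithmic factors in the exponent, and a nearly matching conditional lower bound was proved for constant $\alpha$. Lower bounds for a class of kernel methods were given in [6]. The upper bound proved here has no such logarithmic loss and covers all convex $f_i$. To the best of our knowledge, no unconditional lower bound on evaluations that grows with $o$ was known for this problem.

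Section 2 states the problem and the methods. Section 3 proves the upper bounds, and Section 4 the lower bounds. Section 5 contains final remarks.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $P_\Omega$ for the projection onto $\Omega$, $[m]=\{1,\dots,m\}$, and $x(T)=\sum_{j\in T}x_j$. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

## 2 First-order methods for the global problem

Let $\Omega\subset\mathbb R^n$ be a nonempty compact convex subset of the unit ball, and let $f_o^*=\min_{x\in\Omega}f^{(o)}(x)$. Given $0\le o\le\bar o<m$ and $\epsilon\in(0,1]$, we consider the problem
$$\text{Find }x\in\Omega\text{ such that }f^{(\bar o)}(x)\le f_o^*+\epsilon.\tag{2}$$

**Assumption A1.** *The functions $f_i$ are convex and continuously differentiable, and $\|\nabla f_i(x)\|\le1$ for all $x\in\Omega$.*

**Assumption A2.** *For a given $L\in[1,\infty]$, the gradients $\nabla f_i$ are $L$-Lipschitz on $\Omega$. For $L=\infty$ nothing is required.*

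The unit bounds are a normalization. For a ball of radius $R$ and gradients bounded by $c_\nabla$, replace $\epsilon$ by $\epsilon/(c_\nabla R)$ and $L$ by $LR/c_\nabla$.

An *evaluation* at $x\in\Omega$ returns $f_i(x)$ and $\nabla f_i(x)$ for all $i$. Let $\mathcal N(o,\bar o,\epsilon)$ be the least $N$ such that some method, possibly randomized, solves (2) with probability at least $1/2$ using at most $N$ evaluations. The method must do so for all $n$, $m$, $\Omega$, and all functions satisfying A1 and A2. We also define
$$\kappa(\epsilon)=\min\{\sqrt{L/\epsilon},\ \epsilon^{-2}\}.$$

The first algorithm is a standard accelerated method for minimax problems [14, 17]. Like the method of [1], it minimizes quadratically regularized linear models. We need its averaged multipliers.

**Algorithm 2.1:** Let a nonempty $I\subseteq[m]$ and $x^0=z^0\in\Omega$ be given. If $L\le\epsilon^{-3}$, set $K=\lceil4\sqrt{L/\epsilon}\,\rceil$ and $\sigma=2L$. Otherwise, set $K=\lceil256/\epsilon^2\rceil$ and $\sigma=K^{3/2}$. Initialize $k\leftarrow1$.

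**Step 1.** Set $\theta_k=2/(k+1)$, $y^k=(1-\theta_k)x^{k-1}+\theta_kz^{k-1}$, and $\ell_{k,i}(z)=f_i(y^k)+\nabla f_i(y^k)^T(z-y^k)$.

**Step 2.** Compute the solution $z^k$ to
$$\text{Minimize }k\max_{i\in I}\ell_{k,i}(z)+\frac\sigma2\|z-z^{k-1}\|^2\text{ subject to }z\in\Omega,\tag{3}$$
together with multipliers $\mu^k$. Set $x^k=(1-\theta_k)x^{k-1}+\theta_kz^k$.

**Step 3.** If $k<K$, update $k\leftarrow k+1$ and go to Step 1. Otherwise, return $x^K$ and $\mu=\frac2{K(K+1)}\sum_{k=1}^Kk\mu^k$.

**Remark.** The vector $\mu^k$ lies in the unit simplex and is supported on the indices that attain the maximum at $z^k$. The point $z^k$ still solves (3) when the maximum is replaced by $\sum_i\mu_i^k\ell_{k,i}$. Such a vector exists by the optimality conditions of (3).

The second algorithm branches only on large multipliers.

**Algorithm 2.2:** Initialize a list that contains only the empty set.

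**Step 1.** Remove a set $D$ from the list. Apply Algorithm 2.1 with $I=[m]\setminus D$, obtaining a point $x_D$ and multipliers $\mu$.

**Step 2.** If $|D|<o$, add $D\cup\{i\}$ to the list for every $i\notin D$ with $\mu_i\ge\epsilon/(6o)$.

**Step 3.** If the list is nonempty, go to Step 1. Otherwise, return the point $x_D$ with the smallest value of $f^{(o)}$.

The third algorithm exploits extra discards.

**Algorithm 2.3:** Let $o\ge1$, $\bar o\ge5o$, and $x^0\in\Omega$ be given. Set $K=\lceil1024/\epsilon^2\rceil$, $\nu=\lceil\bar o/2\rceil$, $\rho=\min\{1,o/d\}$, and $b=4\sqrt{\rho K}$. Initialize $k\leftarrow0$, $D\leftarrow\emptyset$, and the scores $s_i\leftarrow0$ for $i\in[m]$.

**Step 1.** If $k=K$ or $|D|>\bar o/2$, return the point among $x^0,\dots,x^{k-1}$ with the smallest value of $f^{(\bar o)}$.

**Step 2.** Let $V_k$ consist of $\nu$ indices $i\notin D$ with the largest values $f_i(x^k)$. Set
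$$x^{k+1}=P_\Omega\Big(x^k-\frac2{\nu\sqrt K}\sum_{i\in V_k}\nabla f_i(x^k)\Big).$$

**Step 3.** Draw a standard Gaussian vector $\xi^k\in\mathbb R^n$. Update $s_i\leftarrow s_i+\nabla f_i(x^k)^T\xi^k$ for all $i\in V_k$.

**Step 4.** For each $i$ such that $s_i\ge b$ holds for the first time, add $i$ to $D$ independently with probability $\rho$. Update $k\leftarrow k+1$ and go to Step 1.

**Remark.** The scores are pure noise. However, in a run in which the vectors $\xi^k$ happen to lean toward a global minimizer, the scores that grow belong to the functions that push the iterates away from it. The analysis bounds the probability of such a run from below.

## 3 Convergence and complexity

In this section we fix a global minimizer $x^*$ of $f^{(o)}$ and a set $J$ of $o$ indices with the largest values $f_i(x^*)$. Indices in $J$ are called outliers, and the others inliers. Every inlier satisfies $f_i(x^*)\le f_o^*$. By convexity,
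$$i\notin J\ \text{ and }\ f_i(x)>f_o^*+\epsilon\quad\Longrightarrow\quad\nabla f_i(x)^T(x-x^*)>\epsilon.\tag{4}$$

We begin with the known primal-dual guarantee of Algorithm 2.1.

**Lemma 3.1.** *Suppose that Assumptions A1 and A2 hold. Then the output of Algorithm 2.1 satisfies*
$$\max_{i\in I}f_i(x^K)\le\sum_{i\in I}\mu_if_i(x)+\frac\epsilon2\quad\text{for all }x\in\Omega.\tag{5}$$

*Proof.* Let $F=\max_{i\in I}f_i$, $a_k=k(k+1)/2$, $t_k=\|z^k-z^{k-1}\|$, and $\omega(t)=\min\{Lt^2/2,\,2t\}$. On $\Omega$ we have $0\le f_i(z)-\ell_{k,i}(z)\le\omega(\|z-y^k\|)$. Since $\|x^k-y^k\|=\theta_kt_k$, $a_k\theta_k=k$, and $\max_i\ell_{k,i}$ is convex,
$$a_kF(x^k)\le a_{k-1}F(x^{k-1})+k\max_{i\in I}\ell_{k,i}(z^k)+a_k\omega(\theta_kt_k).$$
By the definition of $\mu^k$ and strong convexity, for all $x\in\Omega$,
$$k\max_{i\in I}\ell_{k,i}(z^k)+\frac\sigma2t_k^2\le k\sum_{i\in I}\mu_i^kf_i(x)+\frac\sigma2\big(\|x-z^{k-1}\|^2-\|x-z^k\|^2\big).$$
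Summing over $k$ and using $\|x-z^0\|\le2$, we obtain
$$F(x^K)-\sum_{i\in I}\mu_if_i(x)\le\frac2{K^2}\Big(2\sigma+\sum_{k=1}^K\max\Big\{0,\ a_k\omega(\theta_kt_k)-\frac\sigma2t_k^2\Big\}\Big).$$
If $\sigma=2L$, every term of the sum vanishes, and the right-hand side is $8L/K^2\le\epsilon/2$. If $\sigma=K^{3/2}$, the $k$th term is at most $\max_t(2kt-\sigma t^2/2)=2k^2/\sigma$, and the right-hand side is at most $8/\sqrt K\le\epsilon/2$. □

The next theorem rests on the fact that, as long as the global value has not been reached, some outlier has a multiplier of order at least $\epsilon/o$.

**Theorem 3.1.** *Suppose that Assumptions A1 and A2 hold. Then Algorithm 2.2 returns $x\in\Omega$ with $f^{(o)}(x)\le f_o^*+\epsilon$ after at most*
$$C\,(6o/\epsilon)^o\,\kappa(\epsilon)$$
*evaluations, with the convention $0^0=1$.*

*Proof.* Each set generates at most $6o/\epsilon$ new sets, so Step 1 is executed at most $2(6o/\epsilon)^o$ times. Each execution costs $K+1\le C\kappa(\epsilon)$ evaluations.

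Let $D$ be a largest subset of $J$ that is processed. Put $w=\max_{i\notin D}f_i(x_D)$ and $\Delta=w-f_o^*$. Since $f^{(o)}(x_D)\le w$, it suffices to show that $\Delta\le\epsilon$.

Assume that $\Delta>\epsilon$. By A1, $f_i(x^*)\le w+2$ for $i\in J\setminus D$. Hence (5) with $x=x^*$ gives
$$w-\frac\epsilon2\le f_o^*+\mu(J\setminus D)\,(\Delta+2).$$
Therefore
$$\mu(J\setminus D)\ge\frac{\Delta-\epsilon/2}{\Delta+2}\ge\frac{\epsilon/2}{\epsilon+2}\ge\frac\epsilon6.$$
It follows that $|D|<o$ and that $\mu_i\ge\epsilon/(6o)$ for some $i\in J\setminus D$. Then $D\cup\{i\}$ is processed, which contradicts the choice of $D$. □

We now analyze Algorithm 2.3. The idea of observing a hidden point through Gaussian noise, at a small cost in relative entropy, is borrowed from stochastic localization [8].

**Lemma 3.2.** *Suppose that Assumption A1 holds, $o\ge1$, and $\alpha\ge5$. Then Algorithm 2.3 solves (2) with probability at least*
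$$c\,\exp\big(-C\min\{o,d\}\log(2+d/o)\big).$$

*Proof.* Let $\beta=32(b+3)/(\alpha\epsilon K)$. Since $b+3\le5\sqrt K$ and $\epsilon\sqrt K\ge32$, we have $\beta\le5/\alpha\le1$.

Let $\mathbb P$ be the law of a run. Let $\mathbb Q$ be the law of a run with two changes: $\xi^k$ has conditional mean $\beta(x^*-x^k)$, and an outlier whose score reaches $b$ is always discarded. We show that the modified run succeeds with probability at least $1/2$, and then compare the two laws. All expectations are taken under $\mathbb Q$.

Let $\tau$ be the first $k$ such that, at Step 1, either $k=K$, or $|D|>\bar o/2$, or $x^k$ solves (2). For $k<\tau$, at least $\bar o+1$ functions exceed $f_o^*+\epsilon$ at $x^k$, and at least $\nu$ of them are outside $D$. Thus (4) applies to every inlier in $V_k$.

Let $M_i$ be the score $s_i$ minus the sum of the conditional means of its increments. It is a martingale. Its $k$th increment has conditional variance at most one if $i\in V_k$, and is zero otherwise.

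*Few inliers are discarded.* By (4), an inlier satisfies $s_i\le M_i$ up to time $\tau$. By Kolmogorov's inequality, its score reaches $b$ by that time with probability at most $b^{-2}\,\mathbb E|\{k<\tau:i\in V_k\}|$. Summing over $i$, the expected number of inliers discarded by time $\tau$ is at most $\rho\nu K/b^2=\nu/16\le\bar o/16$. Since $o\le\bar o/4$, Markov's inequality gives
$$\mathbb Q\big(|D|>\bar o/2\text{ at time }\tau\big)\le1/4.\tag{6}$$

*Outliers do little harm.* If $X$ is Gaussian with mean at most $2$ and variance at most $1$, then, for every $a>0$,
$$\mathbb E\max\{X-a,0\}\le3\Pr(X\ge a).\tag{7}$$
Indeed, the mean excess of a Gaussian over a threshold above its mean is at most its standard deviation. For a threshold below the mean, it is at most the standard deviation plus the distance to the mean.

An outlier's score stays below $b$ until it crosses $b$, and it is frozen afterwards. Apply (7) to each increment, with $a=b-s_i$. The crossing events are disjoint, so the expected overshoot is at most $3$. Hence the expected score at time $\tau$ is at most $b+3$. Optional stopping gives
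$$\mathbb E\sum_{k<\tau:\ i\in V_k}\nabla f_i(x^k)^T(x^*-x^k)\le\frac{b+3}\beta\quad\text{for all }i\in J.\tag{8}$$

*The modified run succeeds.* Let $g^k$ be the average gradient in Step 2. Then
$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\frac4{\sqrt K}(g^k)^T(x^k-x^*)+\frac4K,$$
and so $\sum_{k<\tau}(g^k)^T(x^k-x^*)\le2\sqrt K$. Since $o/\nu\le2/\alpha$, at least half of each $V_k$ consists of inliers. By (4) and (8),
$$\frac\epsilon2\,\mathbb E\tau\le2\sqrt K+\frac{2(b+3)}{\alpha\beta}\le\frac{\epsilon K}{16}+\frac{\epsilon K}{16}.$$
Thus $\mathbb Q(\tau=K)\le1/4$. Together with (6), this shows that the event $E$ that the output solves (2) has $\mathbb Q(E)\ge1/2$.

*Change of measure.* By the chain rule, the relative entropy of $\mathbb Q$ with respect to $\mathbb P$ satisfies
$$\mathrm{KL}\le2K\beta^2+o\log(1/\rho)\le2^{16}\rho d+2+o\log(1/\rho).$$
The data processing inequality gives $\mathbb Q(E)\log(1/\mathbb P(E))\le\mathrm{KL}+\log2$. Hence $\mathbb P(E)\ge\frac14e^{-2\mathrm{KL}}$. Since $\rho d=\min\{o,d\}$, the lemma follows. □

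For bounded $\alpha$, it is enough to guess inliers, as in [4, 7].

**Lemma 3.3.** *Let $K=\lceil4/\epsilon^2\rceil$. Then*
$$\mathcal N(o,\bar o,\epsilon)\le CK\min\Big\{\binom{o+K}K,\ \Big(1+\frac o{\bar o-o+1}\Big)^K\Big\}.$$

*Proof.* Consider steps $x\leftarrow P_\Omega(x-\epsilon\nabla f_i(x))$. If $i$ and $x$ are as in (4), such a step reduces $\|x-x^*\|^2$ by more than $\epsilon^2$. So fewer than $K$ of them can occur in succession.

For the first bound, make one run for each word with $K$ letters "step" and $o$ letters "discard". Each letter is applied to an undiscarded index with the largest value $f_i(x)$. Some word discards the selected index exactly when it is an outlier. In that run, all steps satisfy (4) until (2) holds, so a solution is reached.

For the second bound, choose $i$ uniformly among the indices of the $\bar o+1$ largest values. While (2) fails, $i$ is as in (4) with probability at least $(\bar o-o+1)/(\bar o+1)$. A run of $K$ steps therefore succeeds with probability at least the $K$th power of this number, and we repeat it independently.

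In both cases, we return the visited point with the smallest value of $f^{(\bar o)}$. □

**Theorem 3.2.** *For all $1\le o\le\bar o$, $L\in[1,\infty]$, and $\epsilon\in(0,1]$, with $H$ given by (1),*
$$\mathcal N(o,\bar o,\epsilon)\le C\epsilon^{-2}e^{CH}.$$

*Proof.* If $\alpha\ge5$, repeat Algorithm 2.3 independently $\lceil Ce^{CH}\rceil$ times, keep the best point, and apply Lemma 3.2.

If $\alpha<5$, then $d\le K\le125d$ in Lemma 3.3. Put $r=\bar o-o$. If $o\le d$, use $\binom{o+K}K\le(e+eK/o)^o$. If $o>d$ and $r\le d$, use $\binom{o+K}K\le(e+eo/K)^K$ and $o/K\le2o/(d+r)$. If $o>d$ and $r>d$, use the second bound of the lemma and $o/(r+1)\le2o/(d+r)$. In each case, the logarithm of the quantity used is at most $CH$. □

## 4 Lower complexity bounds

In this section, $\Omega$ is the unit ball. The bounds of Sections 4.1 and 4.2 use a random pair of instances: a *planted* instance with $f_o^*\le0$ and a *reference* instance with $f_{\bar o}^*>\epsilon$. We run a method on both with the same random seed, and treat its output as evaluation number $N+1$. If all $N+1$ answers coincide, the output has $f^{(\bar o)}>\epsilon$, so it does not solve the planted instance.

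It therefore suffices to show that the answers coincide with probability greater than $1/2$. This also shows that any test between $f_o^*\le0$ and $f_{\bar o}^*>\epsilon$ using $N$ evaluations errs with probability greater than $1/4$ on some instance.

We use two devices repeatedly. First, if a function is listed $\bar o+1$ times, then $f^{(\bar o)}(x)\le\epsilon$ forces that function to be at most $\epsilon$ at $x$. Second, we split coordinates into groups of equal size, and call a set with exactly one coordinate from each group a *transversal*.

### 4.1 A fixed number of outliers

We embed about $\epsilon^{-o}$ independent hard convex problems in a single instance. Each is a standard chain of affine functions [13], with random directions as in [18] and local smoothing as in [9]. The new element is the coupling of these problems through the choice of outliers.

**Theorem 4.1.** *For all $0\le o\le\bar o$, there exist $c_0,\epsilon_0>0$, depending only on $o$ and $\bar o$, such that*
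$$\mathcal N(o,\bar o,\epsilon)\ge c_0\,\epsilon^{-o}\,\kappa(\epsilon)$$
*for all $\epsilon\le\epsilon_0$ and $L\in[1,\infty]$.*

*Proof.* Reducing $L$ shrinks the class of instances, so we may assume $L\le\epsilon^{-3}$. Define
$$B=\binom{\bar o}o,\quad A=16B,\quad C_1=3A(\bar o+B),\quad K=\Big\lfloor\frac{\sqrt{L/\epsilon}}{16C_1^2}\Big\rfloor,\quad q=\Big\lfloor\frac1{8\epsilon o^{3/2}}\Big\rfloor,$$
with $q=1$ if $o=0$. For small $\epsilon$, both $K$ and $q$ are positive.

*The instances.* The variables are $(x,y)$. The coordinates of $x\in\mathbb R^{oq}$ form $o$ groups of size $q$. If $o=0$, then $x$ is absent and the only transversal is the empty set. For each of the $q^o$ transversals $S$, the vector $y$ has blocks $y_{S,0}\in\mathbb R$ and $y_{S,1},\dots,y_{S,K}\in\mathbb R^{n'}$, where $n'$ is large.

Draw independent uniform vectors $v_{S,k}\in\{\pm1/\sqrt{n'}\}^{n'}$ and an independent uniform transversal $S^*$. Let
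$$\psi_{S,k}(y)=A\sqrt K\,v_{S,k}^Ty_{S,k}-1-\frac kK,\qquad g_S(y)=\max\{Ay_{S,0},\ \psi_{S,1}(y),\dots,\psi_{S,K}(y),\ -3\}.$$
In the planted instance, the entry $-3$ is deleted from $g_{S^*}$. This is the only difference between the two instances. Define
$$\Phi(x,y)=\max_{T\subseteq[oq],\ |T|\le\bar o}\Big\{\frac A2\big(2\sqrt o\,x(T)-o+1\big)+\sum_{S\subseteq T}g_S(y)\Big\},$$
where the sum runs over the at most $B$ transversals contained in $T$. The function $3\epsilon\Phi$ is convex and $\Lambda$-Lipschitz with $\Lambda=C_1\epsilon\sqrt K$. The choice of $K$ gives
$$\Lambda\le1,\qquad\frac{\Lambda^2}{2L}\le\epsilon,\qquad A\sqrt K\,\frac{2\Lambda}L\le\frac1{8K}.\tag{9}$$

Let $h(z)=\min_{z'}\{3\epsilon\Phi(z')+\frac L2\|z-z'\|^2\}$ be its Moreau envelope. Then $h$ is convex, and its gradient is $L$-Lipschitz and bounded by $\Lambda$. Moreover, $3\epsilon\Phi-\epsilon\le h\le3\epsilon\Phi$. The minimizer $z'$ lies within distance $\Lambda/L$ of $z$. Hence $h(z)$ and $\nabla h(z)$ depend only on the values of $\Phi$ within distance $2\Lambda/L$ of $z$.

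The list of functions consists of the coordinates $x_1,\dots,x_{oq}$, of $\bar o+1$ copies of $h$, and, if $o\ge1$, of $\bar o+1$ copies of
$$h_0(x)=\frac1{\sqrt{oq}}\Big(\frac{\sqrt o}2-\sum_jx_j\Big).$$
Assumptions A1 and A2 hold.

*The planted instance has $f_o^*\le0$.* Set $x_j=1/(2\sqrt o)$ for $j\in S^*$, $y_{S^*,0}=-1/2$, and $y_{S^*,k}=-v_{S^*,k}/(2\sqrt K)$. Set all other variables to zero. This point is in $\Omega$, and there $g_{S^*}=-A/2$ and $g_S=0$ for $S\ne S^*$. Considering separately $T\supseteq S^*$ and $T\not\supseteq S^*$, we get $\Phi\le0$. Thus $h\le0$, $h_0=0$, and only $o$ functions are positive.

*The reference instance has $f_{\bar o}^*>\epsilon$.* Suppose that $f^{(\bar o)}(x,y)\le\epsilon$. Then $T=\{j:x_j>\epsilon\}$ has at most $\bar o$ elements. From $h_0\le\epsilon$ we get $x(T)\ge\sqrt o/2-2\epsilon oq$, so that $2\sqrt o\,x(T)\ge o-1/2$. The last inequality is also true for $o=0$. Hence $\Phi\ge A/4-3B\ge1$ and $h\ge2\epsilon$, a contradiction.

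*The answers coincide.* Say that a query *enters* $S$ if $y_{S,0}<-1/(2A)$. Since $\|y\|\le1$, a query enters at most $4A^2$ transversals.

Consider an auxiliary run with counters $k_S$, initially zero. At each query, increase $k_S$ by one for every entered $S$. Then answer as in the reference instance, but with all pieces $\psi_{S,k}$ with $k>k_S$ deleted. This run is independent of $S^*$. Define two events for its $N+1$ queries.

* $E_1$: at each query, $A\sqrt K\,|v_{S,k}^Ty_{S,k}|\le1/(8K)$ for all $S$ and all $k$ greater than the value of $k_S$ before that query.
* $E_2$: at the end of the run, $k_{S^*}\le K$.

The vectors tested in $E_1$ have not been used in earlier answers, so they are still uniform given the past. By Hoeffding's inequality and a union bound, $\Pr(E_1)\ge7/8$ if $n'$ is large enough. Also $\sum_Sk_S\le4A^2(N+1)$. Therefore $\Pr(E_2)\ge3/4$ whenever
$$N+1\le Kq^o/(16A^2).\tag{10}$$

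Assume $E_1\cap E_2$, and consider points within distance $2\Lambda/L$ of a query. By (9), each piece tested in $E_1$ differs there from $-1-k/K$ by at most $1/(4K)$. There are three cases for $S$, with $k_S$ the updated counter.

1. If $S$ is not entered, then $Ay_{S,0}>-1$ there. This exceeds $-3$ and all deleted pieces.
2. If $S$ is entered and $k_S\le K$, then $\psi_{S,k_S}$ exceeds $-3$ and all deleted pieces.
3. If $k_S>K$, then no piece is deleted and $S\ne S^*$.

In each case, the auxiliary, planted, and reference versions of $g_S$ agree on this neighborhood. By induction on the queries, the three runs coincide. Under (10), this happens with probability at least $5/8$. Hence $\mathcal N+1>Kq^o/(16A^2)$, and the theorem follows. □

These instances have only $m=O(1/\epsilon)$ functions. So for $m$ of order $1/\epsilon$, solving one convex problem for each of the $\binom mo$ possible sets of outliers is optimal up to a constant depending on $o$ and $\bar o$. By Theorem 3.1, larger values of $m$ cost no more.

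### 4.2 An arbitrary number of outliers

The following lemma hides a transversal inside a single smooth convex function. Let $1\le k\le\bar k$ and $q\ge1$ be integers, and split the coordinates of $\mathbb R^{kq}$ into $k$ groups of size $q$. For a transversal $S$, let $x^S$ be its indicator vector divided by $\sqrt k$. Put
$$W=\Big\{w\in[0,1]^{kq}:\sum_jw_j\le\bar k\Big\},\qquad\lambda=\frac{\sqrt k}{8\bar k},$$
$$h(x)=\max_{w\in W}\Big\{\lambda w^Tx-\frac{\lambda^2}2\|w\|^2\Big\}-\frac{\lambda\sqrt k}8.$$
Define $h_S$ in the same way, with the additional constraint $w(S)\le k/8$.

**Lemma 4.1.** *The functions $h$ and $h_S$ satisfy Assumptions A1 and A2 with $L=1$. Moreover:*

*(a) $h_S(x^S)\le0$.*

*(b) If $x(T)\ge\sqrt k/4$ for some $T$ with $|T|\le\bar k$, then $h(x)\ge k/(128\bar k)$.*

*(c) For fixed $x$ and uniform $S$, the value and gradient of $h_S$ at $x$ equal those of $h$, except with probability at most $(8e\bar k/(kq))^{k/8}$.*

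*Proof.* Both functions are convex. Their gradients are the projections of $x$ onto convex subsets of $\lambda W$, so they are $1$-Lipschitz and bounded by $\lambda\sqrt{\bar k}\le1$. Item (a) follows from $w^Tx^S\le\sqrt k/8$. For (b), take $w$ to be the indicator of $T$.

For (c), let $w$ be the maximizer that defines $h(x)$. If $w(S)\le k/8$, it is also the maximizer that defines $h_S(x)$. Now $w(S)$ is a sum of $k$ independent variables in $[0,1]$, with total mean at most $\bar k/q$. The Chernoff bound $\Pr(X\ge t)\le(e\,\mathbb EX/t)^t$ gives the result. □

Suppose that the planted and reference instances differ only in using $h_S$ or $h$. The reference run is independent of $S$, so (c) and a union bound give
$$2(\mathcal N+1)\ge\Big(\frac{kq}{8e\bar k}\Big)^{k/8}.\tag{11}$$

**Theorem 4.2.** *There exist universal constants $c,C,\epsilon_0>0$ such that, for all $1\le o\le\bar o$, $L\in[1,\infty]$, and $\epsilon\le\epsilon_0$,*
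$$c\big(H+\log(1/\epsilon)\big)\le\log\mathcal N(o,\bar o,\epsilon)\le C\big(H+\log(1/\epsilon)\big).$$

*Proof.* The upper bound is Theorem 3.2. Take the instances of Theorem 4.1 built for no discards, and list their single function $\bar o+1$ times. This gives $\mathcal N\ge c\epsilon^{-1/2}$. It remains to show that
$$\log(2\mathcal N+2)\ge cH-C.\tag{12}$$
Put $r=\bar o-o$.

*Case 1: $o/(d+r)\le(16e)^2$.* Here $H\le C\min\{o,d\}\log(2+d/o)$. Let $C_0=(128e)^4$. If $d<C_0$, then $H$ is bounded and (12) is trivial. Otherwise, set
$$k=\min\{o,\lfloor d/C_0\rfloor\},\quad a=\lfloor o/k\rfloor,\quad\bar k=\lfloor\bar o/a\rfloor,\quad q=\Big\lfloor\frac1{4\epsilon\sqrt k}\Big\rfloor.$$
Then $k\le\bar k\le2\alpha k$ and $q\ge\frac\alpha8\sqrt{d/k}$.

List each coordinate $x_j$ exactly $a$ times. Add $\bar o+1$ copies of $(\sqrt k-\sum_jx_j)/\sqrt{kq}$. Add $\bar o+1$ copies of $h_S$ in the planted instance, and of $h$ in the reference instance.

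At $x^S$, only $ak\le o$ planted functions are positive, so $f_o^*\le0$. Suppose that $f^{(\bar o)}(x)\le\epsilon$ in the reference instance. Then $T=\{j:x_j>\epsilon\}$ satisfies $|T|\le\bar k$ and $x(T)\ge\sqrt k-2\epsilon kq\ge\sqrt k/2$. By Lemma 4.1(b) and $d\ge C_0$, we get $h(x)\ge1/(256\alpha)>\epsilon$, a contradiction.

So (11) applies. Its base is at least $\sqrt{d/k}/(128e)\ge(d/k)^{1/4}$. Since $k\ge\min\{o,d\}/(2C_0)$ and $d/k\ge\max\{C_0,d/o\}$, inequality (12) follows.

*Case 2: $o/(d+r)>(16e)^2$.* Here $\alpha\le2$, $d\le o$, and $H\le2d\log(o/(d+r))$. Set
$$k=\bar k=\Big\lfloor\frac1{4\epsilon^2}\Big\rfloor,\qquad a=\Big\lfloor\frac{2r}k\Big\rfloor+1,\qquad q=\Big\lfloor\frac o{ak}\Big\rfloor+1.$$
Then $d/8\le k\le d$, $2r<ak\le2(d+r)$, and $q\ge o/(2(d+r))$.

List each function $1/\sqrt k-x_j$ exactly $a$ times, and add $o-(q-1)ak$ copies of the constant $1$. These are $o+ak$ functions. Add $\bar o+1$ copies of $h_S$ or $h$, as before.

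At $x^S$, exactly $o$ planted functions are positive, so $f_o^*\le0$. Suppose that $f^{(\bar o)}(x)\le\epsilon$ in the reference instance. Then at least $ak-r>ak/2$ of the first $o+ak$ functions are at most $\epsilon$. Hence more than $k/2$ coordinates satisfy $x_j\ge1/\sqrt k-\epsilon\ge1/(2\sqrt k)$. Let $T$ consist of $\lceil k/2\rceil$ of them. Lemma 4.1(b) gives $h(x)\ge1/128>\epsilon$, a contradiction.

So (11) applies with base $q/(8e)\ge\sqrt{o/(d+r)}$, and (12) follows. □

**Corollary 4.1.** *Let $\alpha(\epsilon)\ge2$ be integer valued. Then $\sup_{o\ge1}\mathcal N(o,\alpha(\epsilon)o,\epsilon)$ is bounded by a polynomial in $1/\epsilon$ as $\epsilon\to0$ if and only if*
$$\liminf_{\epsilon\to0}\ \alpha(\epsilon)\,\epsilon\sqrt{\log(1/\epsilon)}>0.$$

*Proof.* For $\alpha\ge2$, we have $H\le Cd$ for every $o$, and $H\ge d\log2$ for $o\ge d$. By Theorem 4.2, a polynomial bound is equivalent to $d=O(\log(1/\epsilon))$. □

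**Remark.** The usual convex substitute for the order-value function is the conditional value-at-risk [16], here the average of the $\bar o+1$ largest $f_i$. Let $x$ minimize it. Compare its values at $x$ and $x^*$, and use that each $f^{(j)}$ is $1$-Lipschitz. This gives $f^{(\bar o)}(x)\le f_o^*+2o/(\bar o-o+1)$, so $\alpha\ge1+2/\epsilon$ suffices for (2). By Corollary 4.1, methods of polynomial cost can reduce this number of discards by a factor of order $\sqrt{\log(1/\epsilon)}$, and by no more.

### 4.3 Affine functions

If the $f_i$ are affine, one evaluation reveals the whole instance, and the relevant cost is running time. A standard covering reduction shows that, conditionally, the factor $1/\epsilon$ per outlier persists. We use the following result from [15]. Under the strong exponential time hypothesis (SETH), for no $o\ge3$ and $\gamma>0$ can one decide in time $O(n^{o-\gamma})$ whether a graph with $n$ vertices has a dominating set of size at most $o$.

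**Theorem 4.3.** *Assume SETH, and let $\eta\in(0,1)$ and $t\ge1$. For all sufficiently large $o$, no deterministic algorithm solves (2) with $\bar o=o$, for rational affine functions on the unit ball, in time $O(\epsilon^{-(1-\eta)o}s^t)$, where $s$ is the input length.*

*Proof.* Given a graph on $[n]$, let $\Gamma_v$ consist of $v$ and its neighbors, and put $\epsilon=1/(3on)$. List the coordinates $x_j$ and, for each $v$, $o+1$ copies of $(1/o-x(\Gamma_v))/n$.

If a dominating set of size at most $o$ exists, its indicator divided by $o$ shows that $f_o^*\le0$. Conversely, suppose that $f^{(o)}(x)\le\epsilon$. Then $x(\Gamma_v)\ge2\epsilon n$ for every $v$, so $\{j:x_j>\epsilon\}$ is a dominating set of size at most $o$.

Thus a solution to (2) decides the question. Since $s=O(n^3)$, this takes time $O(n^{(1-\eta)o+3t})$, which contradicts SETH when $\eta o>3t$. □

## 5 Final remarks

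For convex components, global order-value optimization has an evaluation complexity bounded independently of the dimension and of the amount of data. We determined its exact order for a fixed number of outliers, and the order of its logarithm in general. The results quantify the worst-case cost of detecting outliers from a drop in the optimal value.

The results have three limitations. The upper bounds use convexity, whereas the stationarity result of [1] does not. The lower bounds use balls whose dimension grows as $\epsilon$ decreases, so better bounds may hold for boxes or in a prescribed dimension. Finally, the constants that multiply $H$ in Theorem 4.2 are far apart, and the sharp constant remains open.
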